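# Separating Shared from Exclusive Control in Iterated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli et al. reduced concurrent game structures with shared propositional control to structures with exclusive control, for ATL\* with memoryless strategies. Their reduction makes the available actions depend on the state, so it does not produce iterated boolean games. We show that this dependence is unavoidable. Call a structure *stationary* if neither its protocol nor its transition function depends on the state. Two-agent iterated aggregation games are stationary. Under memoryless strategies, no reduction that translates structures and formulas separately, computable or not, takes them to stationary structures with exclusive control.

Under the same semantics, satisfiability is decidable on iterated boolean games and undecidable on two-agent iterated aggregation games. Undecidability holds already for the assertion that an agent can enforce one LTL goal and cannot enforce another. On stationary structures whose next state is the union of the actions, satisfiability is undecidable in general and decidable once a bound on the number of shared atoms is given.

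## 1 Introduction

Propositional control, as studied by van der Hoek and Wooldridge [12], describes the abilities of an agent by listing the atoms she may set. Boolean games [11] and iterated boolean games [10] rest on the same idea. In the iterated version every atom has one owner, the owners reassign their atoms in each round, and goals are written in Linear Temporal Logic (LTL). Belardinelli and Herzig [3] added protocols, which restrict the actions available at each state. They obtained concurrent game structures with exclusive propositional control (CGS-EPC).

Belardinelli et al. [2] allowed an atom to have several owners. Their structures with shared propositional control (CGS-SPC) include iterated aggregation games, in which a fixed rule turns the ballots of each round into the next state. Their main theorem reduces CGS-SPC to CGS-EPC for Alternating-time Temporal Logic ATL\* [1] with memoryless strategies. A dummy agent computes the transition function, and a state-dependent protocol obliges her to do so correctly. Thus a repeated vote becomes a structure that is no longer a repeated game. The authors ask what is gained by sharing control, given this reduction, and what can be said about satisfiability.

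Satisfiability has been studied for neighbouring logics. Gerbrandy [8] proved it undecidable for a one-step logic of shared control with at least three agents. It is also undecidable for ATL with strategy contexts, including memoryless versions [14, 18], and for Strategy Logic (see [16]). These languages can hold one agent's choice fixed while quantifying over another's in a nested formula, which ATL\* cannot do. With perfect recall, ATL\* satisfiability is decidable [17], but memoryless strategies give different validities [5]. We know of no earlier result on memoryless ATL\* satisfiability over iterated boolean or aggregation games.

This paper shows that shared control cannot be eliminated within repeated games, which we formalise as stationary structures. Strategies are memoryless throughout, as in [2].

- No reduction that translates structures and formulas separately takes two-agent iterated aggregation games to stationary CGS-EPC, however many agents and atoms it adds (Theorem 5).
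- If the formula translation may depend on the $m$ atoms of the game, such a reduction exists. With polynomially many agents and atoms, the translations must mention $\Omega(m)$ atoms in total, even for inputs over seven atoms, and $O(m)$ suffice. Reducing to iterated boolean games needs exponentially many agents or atoms (Proposition 6 and Theorem 7).
- Satisfiability is decidable on iterated boolean games and on stationary CGS-EPC (Theorem 8). It is undecidable on two-agent iterated aggregation games. It also becomes undecidable if we keep the definition of a stationary CGS-EPC and only allow the two agents' sets of atoms to overlap (Theorem 11).

In a stationary structure all states have the same successors, so a grid cannot be drawn in the transition graph. Our undecidability proof finds the grid among the ranks that certify a winning strategy.

Section 2 gives the definitions, and Section 3 presents two families of games with shared control. Section 4 proves the lower bounds on reductions. Section 5 treats satisfiability, and Section 6 lists open questions.

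## 2 Formal Framework

We recall the structures and the logic of [2], single out the stationary structures, and say what counts as a reduction.

### 2.1 Stationary CGS with Shared and Exclusive Control

**Definition 1 (CGS-SPC).** A CGS-SPC $\mathcal G$ consists of:

- a finite set $N=\{1,\dots,n\}$ of agents and a finite set $\Phi$ of atoms, whose subsets are the *states*;
- for each agent $i$, a set $\Phi_i\subseteq\Phi$ of atoms that she controls;
- a protocol $d$, giving a nonempty set $d(i,s)\subseteq 2^{\Phi_i}$ of actions for each agent $i$ and state $s$;
- a transition function $\tau$, giving the next state $\tau(s,\alpha_1,\dots,\alpha_n)$.

An atom is *shared* if at least two agents control it. The structure is a *CGS-EPC* if the $\Phi_i$ partition $\Phi$ and $\tau(s,\alpha)=\bigcup_i\alpha_i$.

**Definition 2 (Stationary structures).** A CGS-SPC is *stationary* if $d(i,s)=D_i$ and $\tau(s,\alpha)=F(\alpha)$ do not depend on $s$. Its *outcomes* are the states $F(\alpha)$ with $\alpha\in D_1\times\dots\times D_n$. A stationary structure is:

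- an *iterated aggregation game* if $\Phi_i=\Phi$ and $D_i=2^\Phi$ for all $i$;
- a *union structure* if $\Phi=\bigcup_i\Phi_i$ and $F(\alpha)=\bigcup_i\alpha_i$;
- an *iterated boolean game* if it is a CGS-EPC and $D_i=2^{\Phi_i}$ for all $i$.

We identify games with their underlying structures, since goals will be part of the formula. The stationary CGS-EPC are exactly the union structures without shared atoms.

### 2.2 Logic and Reductions

State formulas $\varphi$ and path formulas $\psi$ of ATL\* are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle C\rangle\!\rangle\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi .$$

LTL consists of the path formulas without coalition operators. Temporal operators have their usual meaning, with $\Diamond$ for "eventually" and $\Box$ for "always". A formula is *in the language of* $\mathcal G$ if it mentions only agents and atoms of $\mathcal G$.

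A memoryless strategy for $i$ selects an action in $d(i,s)$ for every state $s$. We have $(\mathcal G,s)\models\langle\!\langle C\rangle\!\rangle\psi$ if the members of $C$ have memoryless strategies such that every computation from $s$ consistent with them satisfies $\psi$. The other agents are constrained only by the protocol. We write $\langle\!\langle 1\rangle\!\rangle$ for $\langle\!\langle\{1\}\rangle\!\rangle$.

In a union structure, the agents that a formula does not mention can be merged into one, whose actions are the unions of theirs. This preserves the truth of the formula and creates no shared atom. If there are no such agents, we may add one who controls nothing.

**Definition 3 (Reduction).** A *reduction* from a class $\mathcal K$ to a class $\mathcal K'$ consists of a map $(\mathcal G,s)\mapsto(\mathcal G',s')$ from pointed structures of $\mathcal K$ to those of $\mathcal K'$, and a map $tr$ on state formulas. Whenever $\varphi$ is in the language of $\mathcal G$, we require that $tr(\varphi)$ is in the language of $\mathcal G'$ and that

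$$(\mathcal G,s)\models\varphi\quad\text{iff}\quad(\mathcal G',s')\models tr(\varphi).$$

Neither map has to be computable. Theorem 6 of [2] gives a reduction in this sense from CGS-SPC to CGS-EPC.

We use three standard facts. LTL formulas translate effectively into Büchi automata [19]. Boolean combinations of Büchi automata translate effectively into deterministic parity automata [9]. The winner of a finite parity game has a positional winning strategy [9].

## 3 Examples of Stationary Shared Control

Under exclusive control, different actions of an agent always lead to different states. Under shared control they may lead to the same state, where a memoryless agent must behave in the same way. The games in this section exploit that difference.

### 3.1 Offer Games

An offer game records the sets of outcomes to which one agent can confine the next state, in the manner of effectivity functions [15].

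**Definition 4 (Offer game).** An *offer game* $\mathcal H$ over a finite set $\Lambda$ of labels consists of a finite set $O$ of *positions*, a labelling $lab:O\to\Lambda$, and a nonempty family $E$ of nonempty subsets of $O$, called *offers*.

A *strategy* consists of a first offer $X_0$ and a map $\sigma:O\to E$. Its *plays* are the sequences $t_1t_2\dots$ with $t_1\in X_0$ and $t_{j+1}\in\sigma(t_j)$. The game *enforces* an LTL formula $\psi$ over $\Lambda$ if, for some strategy, the label sequence of every play satisfies $\psi$.

**Example 1.** Take four positions labelled $\mathit{left}$, $\mathit{right}$, $a$, $b$, and further positions labelled $?$. The offers are $\{\mathit{left},\mathit{right}\}$, $\{a\}$, $\{b\}$, and a family $\mathcal F$ of sets of $?$-positions. Require that a play begin with $\mathit{left}\ ?\ a$ or with $\mathit{right}\ ?\ b$. This is enforced exactly when $\mathcal F$ has two disjoint members, because no position can be answered by both $\{a\}$ and $\{b\}$.

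To relate offer games to structures, treat the labels as atoms. A state $s$ *has label* $\ell$ if $s\cap\Lambda=\Lambda\setminus\{\ell\}$, and it is *void* if it has no label. For instance, every state containing $\Lambda$ is void. Let $\hat\psi$ result from $\psi$ by replacing each $\ell$ with the propositional formula saying that the state has label $\ell$. Define the LTL goal

$$\gamma_\psi=\mathit{void}\wedge\bigcirc(\hat\psi\vee\Diamond\mathit{void}).$$

**Lemma 1.** Let $\mathcal G$ be stationary with $\Lambda\subseteq\Phi$, and let $s$ be void. For $\alpha\in D_1$, let $X_\alpha$ be the set of labelled states that can result when agent 1 plays $\alpha$.

1. If some $X_\alpha$ is empty, then $(\mathcal G,s)\models\langle\!\langle1\rangle\!\rangle\gamma_\psi$ for every $\psi$.
2. Otherwise the sets $X_\alpha$ form an offer game $\mathcal H(\mathcal G)$ on their union, and $(\mathcal G,s)\models\langle\!\langle1\rangle\!\rangle\gamma_\psi$ iff $\mathcal H(\mathcal G)$ enforces $\psi$.

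*Proof.* In the first case, agent 1 can force a void state in one step. In the second, $s$ is not a position, so the action at $s$ can be chosen independently of the actions at positions. It supplies the first offer. The computations that meet no void state after $s$ are exactly $s$ followed by the plays, and all other computations satisfy $\gamma_\psi$. ∎

Conversely, every offer game arises from two agents who share control.

**Lemma 2.** For every offer game $\mathcal H$ there are a two-agent iterated aggregation game and a two-agent union structure at whose void states $\langle\!\langle1\rangle\!\rangle\gamma_\psi$ holds iff $\mathcal H$ enforces $\psi$, for every $\psi$. The atoms of the aggregation game can be any finite set consisting of $\Lambda$ and at least $\log_2\max(|O|,|E|)$ other atoms.

*Proof.* For the aggregation game, identify the positions with distinct states that have the right labels. Use surjections to read the ballot of agent 1 as an offer $X$ and that of agent 2 as a position $t$. The outcome is $t$ if $t\in X$, and a fixed element of $X$ otherwise. Now apply Lemma 1.

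For the union structure, both agents control the disjoint union $\Lambda\cup E\cup O$. Agent 1 has an action $\alpha_X$ for each offer, and agent 2 has an action $\beta_t$ for each position:

$$\alpha_X=(\Lambda\setminus lab(X))\cup\{X\},\qquad \beta_t=(\Lambda\setminus\{lab(t)\})\cup\{t\}\cup\{Y\in E\mid t\in Y\}.$$

If $t\in X$, then $\alpha_X\cup\beta_t=\beta_t$. This state has label $lab(t)$, and we identify it with $t$.

If $t\notin X$, the outcome $\alpha_X\cup\beta_t$ determines both $t$ and $X$, since $X$ is the only offer in it that does not contain $t$. This outcome has label $lab(t)$ if $lab(t)\in lab(X)$, and is void otherwise.

Hence $\mathcal H(\mathcal G)$ arises from $\mathcal H$ by adding to each offer $X$ some positions that lie in no other offer and whose labels already occur in $X$. Let $\pi$ fix $O$ and send each added position to an element of its offer $X$ with the same label.

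A strategy $\sigma$ of $\mathcal H$ gives the strategy $\sigma\circ\pi$ of $\mathcal H(\mathcal G)$, using the enlarged offers. Its plays are mapped by $\pi$ to plays of $\sigma$ with the same labels. Conversely, a strategy of $\mathcal H(\mathcal G)$ restricts to one of $\mathcal H$ with no new plays. So the two games enforce the same formulas, and Lemma 1 applies. ∎

### 3.2 Dictionary Games

We now store an arbitrary finite set of words in an offer game, so that formulas over seven labels can look words up. The labels are

$$\Lambda_0=\{0,\ 1,\ \vdash,\ \dashv,\ ?,\ \mathit{tick},\ \mathit{bell}\}.$$

**Definition 5 (Dictionary game).** Let $W\subseteq\{0,1\}^*$ be finite, and let $L\geq2$ be least such that $|w|+2\le L$ for all $w\in W$. The game $\mathcal H_W$ has three sorts of positions.

- A *node* is a pair $(w,i)$ with $w\in W$ and $1\le i\le|w|+2$. Its label is the $i$-th letter of ${\vdash}w{\dashv}$. The nodes $(w,i)$ and $(w,i+1)$ are *adjacent*.
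- A *query* is a set consisting of one node or of two non-adjacent nodes. Its label is $?$.
- The *clock positions* are $c_0,\dots,c_{L^2-1}$. The label of $c_0$ is $\mathit{bell}$, and the others have label $\mathit{tick}$.

The offers are the singletons $\{c_k\}$ and, for each node $u$, the set $X_u$ consisting of $u$ and all queries that contain $u$.

For $w\in\{0,1\}^*$, write ${\vdash}w{\dashv}=a_1\dots a_n$. List as $I_0,I_1,\dots$ the subsets of $\{1,\dots,n\}$ consisting of one number or of two non-consecutive numbers. There are at most $n^2$ of them. Let $\psi_w$ say that the label sequence begins either with $a_1\dots a_n$ or with

$$a_1\dots a_{i-1}\ ?\ \mathit{tick}^k\ \mathit{bell}\qquad\text{for some $k$ and some $i\in I_k$.}$$

This formula does not depend on $W$.

**Proposition 3.** $\mathcal H_W$ enforces $\psi_w$ iff $w\in W$.

*Proof.* Let $w\in W$. Offer $X_{(w,1)}$ first, $X_{(w,i+1)}$ at $(w,i)$ for $i<n$, and $\{c_{k-1}\}$ at $c_k$ for $k>0$. If a query $Q$ contains a node of $w$, then $\{i\mid(w,i)\in Q\}=I_k$ for some $k$, and we offer $\{c_k\}$ at $Q$. Every play then satisfies $\psi_w$.

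Conversely, take a strategy enforcing $\psi_w$. Its first offer must be some $X_{u_1}$ with $lab(u_1)=a_1$. By induction, for $i<n$ it offers at $u_i$ some $X_{u_{i+1}}$ with $lab(u_{i+1})=a_{i+1}$.

The nodes $u_i$ are distinct. Indeed, $u_i=u_j$ with $i<j$ would give $u_{n-j+i}=u_n$, whereas only $a_n$ equals $\dashv$.

Suppose that $u_i$ and $u_{i+1}$ are not adjacent. Then the query $\{u_i,u_{i+1}\}$ can occur as the $i$-th position of a play and as the $(i+1)$-th. Fix one continuation from this query that follows the strategy. Its labels must begin with $?\ \mathit{tick}^k\ \mathit{bell}$, where both $i$ and $i+1$ belong to $I_k$. This is impossible.

So $u_1\dots u_n$ is a simple path of adjacent nodes from a $\vdash$-node to a $\dashv$-node. Such a path spells a word of $W$ between its end markers. ∎

We write $\varphi_w$ for $\langle\!\langle1\rangle\!\rangle\gamma_{\psi_w}$. At the void states of the structures that Lemma 2 associates with $\mathcal H_W$, the formula $\varphi_w$ holds iff $w\in W$.

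## 4 Limits to Restoring Exclusive Control

In a union structure, unshared atoms that a formula does not mention serve only as memory. We show that each formula can use a bounded amount of this memory, and deduce that dictionary games cannot be simulated.

Fix a set $N$ of agents and a finite set $\Psi$ of atoms. Consider union structures with agents $N$ whose shared atoms all lie in $\Psi$.

**Definition 6 (Counts and colours).** The *private part* of an action $\alpha\in D_i$ is $h=\alpha\setminus\Psi$. The *kind* of $h$ is the nonempty set $\{v\subseteq\Psi\mid v\cup h\in D_i\}$. The *count* $k_i(\kappa)$ is the number of private parts of agent $i$ that have kind $\kappa$.

An outcome $s$ determines the private part of every agent. Its *colour* is $(s\cap\Psi,\kappa_1,\dots,\kappa_n)$, where the $\kappa_i$ are the kinds of these parts. Any other state $s$ has colour $(s\cap\Psi,\bot)$.

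Two pointed structures are *$b$-similar* if their distinguished states have the same colour and they agree on all numbers $\min(k_i(\kappa),b)$.

The set $\Gamma$ of possible colours is finite and depends only on $N$ and $\Psi$. The next lemma does not follow at once from finite-memory determinacy, because playing a kind with a small count erases most of the memory. We cut computations at these moments and compare the pieces using Büchi's classification of finite words [4].

**Lemma 4.** From a state formula $\varphi$ over $N$ and $\Psi$, one can compute $b\ge1$ such that $b$-similar pointed structures agree on $\varphi$.

*Proof.* We use induction on $\varphi$. Atoms and boolean connectives are immediate, so let $\varphi=\langle\!\langle C\rangle\!\rangle\psi$.

Suppose that $b$ is at least the bound of each maximal state subformula of $\psi$. The truth of such a subformula is then described by a set of colours, and one set serves for both of two $b$-similar structures. So $\psi$ can be read as an LTL formula over the alphabet $\Gamma$. There are finitely many possible readings. It suffices to compute a bound for each and take the maximum.

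*The bound.* Let $\mathcal A$ be a Büchi automaton for $\neg\psi$. The *type* of a finite word records, for each ordered pair of states of $\mathcal A$, whether the word has a run between them, and whether it has one through an accepting state. The type of an infinite word is the set of states from which it is accepted.

For every set $U$ of types of infinite words, compute a deterministic parity automaton $\mathcal D_U$ accepting the words whose type is in $U$. By taking a product, arrange that its state determines the type of the prefix read. Let $f$ bound the numbers of states of these automata, and put

$$b_0=1,\qquad b_{r+1}=(|\Gamma|b_r+2)f,\qquad b=b_{|\Gamma|+1}.$$

Let $(\mathcal G,s)$ and $(\mathcal G',s')$ be $b$-similar, and let $\sigma$ be a memoryless strategy of $C$ enforcing $\psi$ from $s$. By symmetry, it suffices to construct one from $s'$.

*Small and large states.* A joint action of $C$ consists of a *move* and an *index*. The move is a tuple $(v_i,\kappa_i)_{i\in C}$ with $v_i\in\kappa_i$ and $k_i(\kappa_i)>0$. The index is any tuple of private parts of these kinds. Moves of the opponents are defined likewise. The two structures have the same moves, and the colour of an outcome depends only on the moves.

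A joint kind $(\kappa_i)_{i\in C}$ has $\prod_{i\in C}k_i(\kappa_i)$ indices. These products, truncated at $b$, agree in the two structures. There are at most $|\Gamma|$ joint kinds, so for some $r\le|\Gamma|$ none of the products in $\mathcal G$ lies in $(b_r,b_{r+1}]$.

Call a joint kind, and every outcome with that joint kind, *small* if the product in $\mathcal G$ is at most $b_r$, and *large* otherwise. A large joint kind has at least $b_{r+1}$ indices in $\mathcal G'$. A small one has equally many indices in both structures. We identify them, matching those of $s$ and $s'$ if these states are small.

In $\mathcal G$, confine each opponent to one private part of each available kind, retaining the parts in $s$ if $s$ is an outcome. The strategy $\sigma$ still wins. In $\mathcal G'$, our strategy will look only at the colour and the index of $C$. In both structures we may therefore name an outcome by its colour and index. The small outcomes then have the same names in both, and there are at most $|\Gamma|b_r$ such names.

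*Excursions.* An *entry* is a small outcome or the initial state. An *excursion* starts at an entry and runs until the next small outcome, called its *exit*, or forever if there is none. Its word lists its colours, including the entry and excluding the exit. Its *summary* is the type of this word, together with the exit if there is one.

For each entry $e$, consider the following game with perfect recall. In each round, $C$ chooses a move, and also an index if the joint kind is small. The opponents then choose a move. The game stops at the first small outcome. Coalition $C$ wins if the summary equals that of some excursion of $\sigma$ from $e$. It can win by simulating $\sigma$.

Let $U$ be the set of types of the infinite excursions of $\sigma$ from $e$. The available moves never change, and the winner of a finite play depends only on the state of $\mathcal D_U$ and the last round. So this is a parity game in which the vertices of $C$ are the states of $\mathcal D_U$. Let $g_e$ be a positional winning strategy.

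*The new strategy.* For each large joint kind of $\mathcal G'$, assign distinct indices to the pairs $(e,y)$, where $e$ is an entry and $y$ is a state of its automaton. Avoid the index of $s'$ if $s'$ is large. This is possible because $(|\Gamma|b_r+1)f+1\le b_{r+1}$.

At an entry $e$, let $y$ be the automaton state reached on the colour of $e$. At a large outcome whose index encodes $(e,y^-)$, let $y$ be the successor of $y^-$ on the current colour. In either case play $g_e(y)$, using the index of $(e,y)$ if the chosen joint kind is large. Elsewhere play arbitrarily. This strategy is memoryless, and each of its excursions has the summary of an excursion of $\sigma$ from the same entry.

Take one of its computations from $s'$, and replace every excursion by such an excursion of $\sigma$. Since exits match and $\sigma$ is memoryless, the result is a computation of $\sigma$ from $s$. Corresponding pieces have equal types, so $\mathcal A$ accepts both colour sequences or neither. It rejects the second, and hence the first satisfies $\psi$. ∎

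We can now prove the main result of this section.

**Theorem 5.** For every $q\ge0$, there is no reduction from two-agent iterated aggregation games to union structures with at most $q$ shared atoms. In particular, there is none to stationary CGS-EPC or to iterated boolean games. The same holds for reductions from two-agent union structures.

*Proof.* Suppose there is one. All formulas $\varphi_w$ are in the language of a single structure, so all $tr(\varphi_w)$ are in the language of its image. Together they therefore mention finitely many agents and atoms.

Let $N$ consist of these agents and one more. Let $\Psi$ consist of these atoms and $q$ more. After merging unmentioned agents and renaming unmentioned atoms, the image of every dictionary structure has agents $N$ and has all its shared atoms in $\Psi$.

Take any set $W\subseteq\{0,1\}^*$, possibly infinite, and let $W_j$ be its set of words of length at most $j$. Realise $\mathcal H_{W_j}$ by Lemma 2, choose a void state, and apply the reduction. For $j\ge|w|$, the resulting pointed structure satisfies $tr(\varphi_w)$ iff $w\in W$.

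Pass to a subsequence on which the colour is constant and each count is constant or tends to infinity. Let $\lambda(W)$ record this colour and the limits of the counts in $\mathbb N\cup\{\infty\}$. The map $\lambda$ has only countably many possible values.

Suppose $\lambda(W)=\lambda(W')$. Given $w$, let $b$ be the bound of Lemma 4 for $tr(\varphi_w)$. Sufficiently late members of the two subsequences are $b$-similar, so $w\in W$ iff $w\in W'$. Thus $\lambda$ is injective on an uncountable set, a contradiction. ∎

Theorem 5 concerns one formula translation for all games, as in [2]. We now let the translation depend on the atoms of the game. Let $\mathcal K_m$ be the class of two-agent iterated aggregation games on a fixed set $\Phi\supseteq\Lambda_0$ of $m$ atoms. The dummy agent of [2] can then be supervised by the formula.

**Proposition 6.** There is a reduction from $\mathcal K_m$ to stationary CGS-EPC with three agents and $5m+2$ atoms.

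*Proof.* Agents 1 and 2 each control a copy of $\Phi$, without restriction. A third agent controls $\Phi$, two further copies, and two atoms encoding a phase. Her actions are the tuples $(j,s,\beta_1,\beta_2)$ such that either $j\in\{0,1\}$ and $\beta_1=\beta_2=\emptyset$, or $j=2$ and $s=F(\beta_1,\beta_2)$. A state $s$ is sent to its extension $s'$ in which all new atoms are false and the phase is 0.

A step is *regular* for agent 1 or 2 if the current phase is 0 or she plays $\emptyset$. It is regular for agent 3 if she advances the phase modulo 3 and:

- in phase 1, copies the displayed ballots of the others into $\beta_1,\beta_2$;
- in phases 0 and 2, leaves the atoms of $\Phi$ unchanged.

These conditions are expressed by LTL formulas $reg_i$ that do not depend on $F$. Every agent always has a regular action. A regular computation from $s'$ simulates each round of the original game in three steps. Its phase-0 states have the form $t'$, and choices are made only there.

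Let $ph_0$ say that the phase is 0. The translation fixes atoms, commutes with boolean connectives, and satisfies

$$\begin{aligned}
tr(\bigcirc\psi)&=\bigcirc\bigcirc\bigcirc\, tr(\psi),\\
tr(\psi_1\,\mathcal U\,\psi_2)&=(ph_0\to tr(\psi_1))\ \mathcal U\ (ph_0\wedge tr(\psi_2)),\\
tr(\langle\!\langle C\rangle\!\rangle\psi)&=\langle\!\langle C\rangle\!\rangle\Big(\Box\bigwedge_{i\notin C}reg_i\to\big(tr(\psi)\wedge\Box\bigwedge_{i\in C}reg_i\big)\Big).
\end{aligned}$$

Correctness follows by simultaneous induction, for state formulas at states $t'$ and path formulas on regular computations. Only the coalition case needs an argument. An original winning strategy can be played in phase 0, with $\emptyset$ elsewhere. Conversely, the opponents can always continue regularly. A witness for the translated formula must therefore act regularly at every state it reaches against regular opponents. Its choices at the states $t'$ define a memoryless winning strategy in the original game. ∎

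**Theorem 7.** Consider a reduction from $\mathcal K_m$ to stationary CGS-EPC with at most $M$ agents and at most $M$ atoms. Let $u$ be the total number of atoms occurring in translations of formulas over $\Lambda_0$. Then

$$u+2\log_2(M+2)\ \ge\ m/2-O(\log m).$$

If all images are iterated boolean games, then $M\ge2^{m/2-O(\log m)}$.

*Proof.* For $W\subseteq\{0,1\}^k$, the game $\mathcal H_W$ has at most $3(k+2)^24^k$ positions and at most that many offers. By Lemma 2, all these games can be realised in $\mathcal K_m$ for some $k=m/2-O(\log m)$. Their $2^{2^k}$ images are pairwise distinguished by the formulas $tr(\varphi_w)$. Let $\Psi$ be the set of $u$ atoms in the statement, and merge the agents that the translations do not mention.

Under exclusive control, outcomes correspond bijectively to joint actions. For formulas over $\Psi$, a pointed image is therefore determined by the following data:

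- the set $s'\cap\Psi$, and whether $s'$ is an outcome;
- for each agent $i$ and each $v\subseteq\Psi$, the number of $\alpha\in D_i$ with $\alpha\cap\Psi=v$.

Each of these numbers lies between $0$ and $2^M$. Counting bits gives

$$2^k\le u+1+2^u(M+1)^2\le2^u(M+2)^2 .$$

An iterated boolean game is determined in the same sense by $s'\cap\Psi$, the owners of the atoms in $\Psi$, and each agent's number of other atoms. Hence $2^k\le M\log_2(2M+2)+(M+1)\log_2(M+1)$, which gives the second bound. ∎

## 5 Satisfiability on Stationary Structures

The *satisfiability problem* for a class asks, given a set $N$ of agents and a state formula $\varphi$, whether $\varphi$ holds at some state of some structure of the class with agents $N$. The structure may have atoms that $\varphi$ does not mention. For all classes considered here the problem is recursively enumerable, because structures are finite and model checking is decidable.

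### 5.1 Exclusive Control and Bounded Sharing

**Theorem 8.** ATL\* satisfiability is decidable on each of the following classes:

1. union structures with at most $q$ shared atoms, where $q$ is part of the input, and in particular stationary CGS-EPC;
2. iterated boolean games;
3. stationary CGS-SPC with one agent.

*Proof.* For (1), let $\Psi$ consist of the atoms of $\varphi$ and $q$ more, and compute $b$ by Lemma 4. After renaming, the shared atoms of a model lie in $\Psi$.

Delete private parts, with all actions that use them, to truncate each count at $b$. Retain the parts in the distinguished state if it is an outcome. Encode the remaining private parts by a bounded number of unshared atoms, leaving one code unused. The unused code supplies states of the colours $(v,\bot)$. We obtain a $b$-similar model with a computably bounded number of atoms, so a finite search decides the problem.

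For (2), let $\Psi$ be the atoms of $\varphi$. Every state is an outcome, and agent $i$ has one kind, with count $2^{|\Phi_i\setminus\Psi|}$. So each agent needs at most $\lceil\log_2b\rceil$ atoms outside $\Psi$.

For (3), the structure satisfies the same formulas as the one-agent stationary CGS-EPC whose actions are its outcomes. ∎

### 5.2 Unbounded Sharing

A *tiling instance* consists of a nonempty finite set $T$, relations $R_h,R_v\subseteq T^2$, and subsets $T_1,\dots,T_4\subseteq T$. A *tiling* is a map $f:\{1,\dots,n\}\times\{1,\dots,n'\}\to T$, for some $n,n'\ge1$, such that, wherever defined,

$$(f(i,j),f(i+1,j))\in R_h,\qquad (f(i,j),f(i,j+1))\in R_v,$$

$$f(1,j)\in T_1,\quad f(n,j)\in T_2,\quad f(i,1)\in T_3,\quad f(i,n')\in T_4 .$$

Existence of a tiling is $\Sigma^0_1$-complete, by the standard encoding of halting computations as tiled rectangles (see [6]). We first express this problem by constraints that only ask for points *below* given points.

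**Definition 7 (Descent system).** A *descent system* has finitely many predicates, including a distinguished predicate $A$, and finitely many clauses.

A clause $c$ has $r_c\in\{1,2\}$ distinct predicates $P^c_1,\dots,P^c_{r_c}$ as *premises*, and a finite set $Alt_c$ of *alternatives*. An alternative has a predicate as its *head* and a set of *bounds*. Each bound has the form $z_\mu\le x^i_\mu$ or $z_\mu<x^i_\mu$, where $1\le\mu\le4$ and $1\le i\le r_c$. Every predicate must be the only premise of some clause.

A *solution* assigns to each predicate $P$ a finite set $[P]\subseteq\mathbb Z^4$, with $[A]\ne\emptyset$. For every clause $c$ and every choice of points $x^i\in[P^c_i]$, some alternative of $c$, with head $Q$ say, must have a *witness*: a point $z\in[Q]$ satisfying all its bounds.

**Lemma 9.** From a tiling instance one can compute a descent system that has a solution iff the instance has a tiling.

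*Proof.* The predicates are $A$, $B$, and $A_\theta,B_\theta$ for $\theta\in T$. We write $x,y$ for $x^1,x^2$, put the bounds of an alternative after its head, and write $z\le x$ for the four coordinatewise bounds. The clauses are as follows.

**(C1)** $A(x)\Rightarrow\bigvee_\theta A_\theta[z\le x]$ and $B(x)\Rightarrow A[z\le x]$. For each $\theta$, also $A_\theta(x)\Rightarrow B_\theta[z\le x]$ and $B_\theta(x)\Rightarrow B[z\le x]$.

**(C2)** $A(x)\wedge B(y)\Rightarrow A[z_1\le x_1,\ z_2\le x_2,\ z_3\le y_3,\ z_4\le y_4]$.

**(C3)** For each $(\theta,\theta')\notin R_h$,

$$\begin{aligned}A_\theta(x)\wedge B_{\theta'}(y)\Rightarrow{}&A[z_1\le x_1,\ z_2\le y_2]\vee A[z_1<y_1,\ z_2<x_2]\\ {}\vee{}&A[z_3<x_3,\ z_4\le y_4]\vee A[z_3<y_3,\ z_4\le x_4].\end{aligned}$$

**(C4)** The same for $R_v$, with coordinates $1,2$ exchanged with $3,4$.

**(C5)** For each $\mu$ and each $\theta\notin T_\mu$, the clause $A_\theta(x)\Rightarrow A[z_\mu<x_\mu]$.

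Call a sequence in $\mathbb Z^2$ a *staircase* if its first coordinate strictly increases and its second strictly decreases. Two staircases $u^1,\dots,u^n$ and $v^1,\dots,v^{n'}$ define a *grid* of points $g_{ij}=(u^i,v^j)$.

For $x=g_{ij}$, $y=g_{i'j'}$ and $z=g_{i''j''}$, the four alternatives of (C3) say

$$i'\le i''\le i,\qquad i<i''<i',\qquad j'\le j''<j,\qquad j\le j''<j'.$$

Thus (C3) has a witness in the grid iff $(i',j')\ne(i+1,j)$. Similarly, (C4) has one iff $(i',j')\ne(i,j+1)$. Clause (C5) has one iff $(i,j)$ is not on the side of the rectangle governed by $T_\mu$.

Given a tiling $f$, put $g_{ij}=(i,-i,j,-j)$. Let $[A]=[B]$ be this grid, and let $[A_\theta]=[B_\theta]=\{g_{ij}\mid f(i,j)=\theta\}$. Clauses (C1) and (C2) hold with equality, and the others hold by the preceding paragraph.

Conversely, take a solution. The minimal elements of the projection of $[A]$ to coordinates $1,2$ form a staircase $u^1,\dots,u^n$. Those of its projection to coordinates $3,4$ form a staircase $v^1,\dots,v^{n'}$. Every point of $[A]$ lies above a point of the resulting grid.

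Fix $i,j$. Choose $x\in[A]$ projecting to $u^i$ and $y'\in[A]$ projecting to $v^j$. By (C1) there is $y\in[B]$ with $y\le y'$. By (C2) there is $z\in[A]$ with $z\le g_{ij}$. Minimality of $u^i$ and $v^j$ gives $z=g_{ij}$, and shows that this point is minimal in $[A]$.

Starting at $g_{ij}$, the clauses (C1) give a weakly descending chain through some $[A_\theta]$, then $[B_\theta]$, $[B]$ and $[A]$. By minimality the chain is constant. So $g_{ij}\in[A_\theta]\cap[B_\theta]$, and we put $f(i,j)=\theta$.

If $f$ violated a tiling condition, one of (C3)–(C5) would apply to grid points for which the grid has no witness. But all bounds are upper bounds, so any witness in $[A]$ can be replaced by a grid point below it. Hence $f$ is a tiling. ∎

We next express a descent system by two goals. Failure of the second goal forces certain offers to intersect, as in Example 1. A strategy for the first goal must then supply a witness at each intersection. Its coordinates are ranks, of the kind used to certify strategies in bounded synthesis [7].

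**Lemma 10.** From a descent system one can compute LTL formulas $\psi,\psi'$ such that the system has a solution iff some offer game enforces $\psi$ and does not enforce $\psi'$.

*Proof.* Take the sets $Alt_c$ to be pairwise disjoint. The labels are all alternatives, together with the *service labels* $ans_1$, $ans_2$ and $(c,i)$ for $i\le r_c$. Let $\Lambda_P$ be the union of the $Alt_c$ over the clauses having $P$ as a premise.

List as $K_1,\dots,K_p$ the sets $\{ans_1\}$, $\{ans_2\}$, and $\{(c,i)\mid i\le r_c\}$ for each clause $c$. Give the labels in $K_p$ the head $A$. Define

$$next(\ell)=\begin{cases}K_{j+1}&\text{if }\ell\in K_j\text{ and }j<p,\\ \Lambda_P&\text{if }\ell\text{ has head }P.\end{cases}$$

A pair of labels $(\ell,e)$ is a *$\mu$-link* if, for some $c$ and $i$, the head of $\ell$ is $P^c_i$, and $e\in Alt_c$ bounds $z_\mu$ by $x^i_\mu$. The link is *strict* if $e$ contains the strict bound. Let $link_\mu$ be the disjunction of $\ell\wedge\bigcirc e$ over all $\mu$-links, and let $strict_\mu$ be the disjunction over the strict ones. Writing a set of labels for its disjunction, put

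$$\psi=K_1\wedge\Box\bigwedge_\ell(\ell\to\bigcirc next(\ell))\wedge\bigwedge_{\mu=1}^4\neg(\Diamond\Box\, link_\mu\wedge\Box\Diamond\, strict_\mu),$$

$$\psi'=\bigvee_c\bigvee_{i\le r_c}\Big((c,i)\wedge\bigcirc\Lambda_{P^c_i}\wedge\bigcirc\big(Alt_c\to\bigcirc\{ans_j\mid j\le r_c,\ j\ne i\}\big)\Big).$$

We speak of heads and links for positions by referring to their labels.

*From a game to a solution.* Suppose that a strategy $\sigma$ enforces $\psi$ and that no strategy enforces $\psi'$. Along any play of $\sigma$, the first $p$ offers have all their labels in $K_1,\dots,K_p$, respectively. So such offers exist, and some reachable position has head $A$.

We claim that, for every clause $c$, any offers $X_1,\dots,X_{r_c}$ with $lab(X_i)\subseteq\Lambda_{P^c_i}$ have a common position labelled in $Alt_c$. Otherwise, consider the following strategy.

- Begin with an offer labelled within $\{(c,i)\mid i\le r_c\}$.
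- At positions labelled $(c,i)$, offer $X_i$.
- At a position $t$ labelled in $Alt_c$, choose $j\le r_c$ with $t\notin X_j$ and make an offer labelled only by $ans_j$.

If a play starts with the label $(c,i)$, its second position lies in $X_i$, so any $j$ chosen there differs from $i$. This strategy enforces $\psi'$, a contradiction. The claim follows.

Now consider the graph of positions reachable under $\sigma$, with an edge $t\to t'$ when $t'\in\sigma(t)$. No cycle of $\mu$-links contains a strict one, since reaching and repeating that cycle would violate $\psi$. We can therefore define $\rho_\mu(t)$ as the largest number of strict $\mu$-links on a finite path of $\mu$-links starting at $t$. This number does not increase along a $\mu$-link, and it decreases along a strict one. Put $\rho=(\rho_1,\dots,\rho_4)$ and

$$[P]=\{\rho(t)\mid t\text{ is reachable and has head }P\}.$$

These sets are finite, and $[A]\ne\emptyset$. Take a clause $c$ and points $x^i=\rho(t_i)$, where $t_i$ is reachable and has head $P^c_i$. By $\psi$, the offer $\sigma(t_i)$ has its labels in $\Lambda_{P^c_i}$. By the claim, these offers contain a common position $t$ with a label $e\in Alt_c$.

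The position $t$ is reachable, so $\rho(t)$ belongs to the set assigned to the head of $e$. Each bound of $e$ on $z_\mu$ by $x^i_\mu$ makes $t_i\to t$ a $\mu$-link, which is strict if the bound is. Hence $\rho(t)$ is a witness for $e$.

*From a solution to a game.* Take one position for each service label. For each clause $c$ and each tuple $\bar x$ with $x^i\in[P^c_i]$, take a position $t_{c,\bar x}$. Label it by an alternative that has a witness for $\bar x$, and let $z(t_{c,\bar x})$ be such a witness. For $t\in K_p$, let $z(t)$ be any point of $[A]$.

The offers are the sets $K_j$ and, for each predicate $P$ and $x\in[P]$, the set

$$X_{P,x}=\{t_{c,\bar x}\mid P^c_i=P\text{ and }x^i=x\text{ for some }i\}.$$

Since $P$ is the only premise of some clause, $X_{P,x}$ contains a position whose label lies in $\Lambda_P$ and in no other $\Lambda_Q$. So these offers are nonempty, and the offers labelled within $\Lambda_P$ are exactly the $X_{P,x}$.

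Offer $K_1,\dots,K_p$ in order, and offer $X_{P,z(t)}$ at each position $t$ with head $P$. This satisfies the first two conjuncts of $\psi$. Suppose that an edge $t\to t_{c,\bar x}$ is a $\mu$-link and $t$ has head $P^c_i$. As the premises of $c$ are distinct, $x^i=z(t)$. Hence $z_\mu$ does not increase along the edge, and decreases if the link is strict. Since $z_\mu$ takes finitely many values, the last conjunct holds too.

Finally, suppose that a strategy enforces $\psi'$. Its first offer is $\{(c,i)\mid i\le r_c\}$ for some $c$, and at each $(c,i)$ it offers some $X_{P^c_i,x^i}$. All these offers contain $t_{c,\bar x}$. Any position offered at $t_{c,\bar x}$ must then have a label $ans_j$ with $j\le r_c$ and $j\ne i$ for every $i\le r_c$. This is impossible. ∎

**Theorem 11.** Satisfiability of formulas $\langle\!\langle1\rangle\!\rangle\gamma\wedge\neg\langle\!\langle1\rangle\!\rangle\gamma'$, with $\gamma,\gamma'$ in LTL, is $\Sigma^0_1$-complete on each of the following classes, for every fixed number $n\ge2$ of agents:

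1. iterated aggregation games;
2. union structures;
3. stationary CGS-SPC.

*Proof.* Given a tiling instance, compute $\psi,\psi'$ by Lemmas 9 and 10, and take $\gamma=\gamma_\psi$ and $\gamma'=\gamma_{\psi'}$.

If there is a tiling, some offer game enforces $\psi$ and not $\psi'$. Lemma 2 gives two-agent models in the first two classes, and hence in the third. Further agents can be added with no influence on the outcome.

Conversely, suppose that the formula holds at a state $s$ of any stationary $\mathcal G$. Its first conjunct makes $s$ void. By Lemma 1 and the second conjunct, no $X_\alpha$ is empty. So $\mathcal H(\mathcal G)$ enforces $\psi$ and not $\psi'$, and there is a tiling. ∎

By Theorem 8, two agents are the fewest for which this can hold. Together, the two theorems also give a lower bound on the amount of sharing that a formula can require.

**Corollary 12.** There is no computable function $g$ such that every formula $\varphi$ satisfiable in a two-agent union structure is satisfiable in one with at most $g(|\varphi|)$ shared atoms.

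*Proof.* Otherwise Theorem 8(1) would decide the problem of Theorem 11(2). ∎

The proof of Theorem 11 needs the condition on infinite behaviour in $\psi$. Recall that $\gamma$ is a *safety* formula if every sequence violating it has a finite prefix all of whose extensions violate it. A deterministic finite automaton for these bad prefixes can be computed [13].

**Proposition 13.** When $\gamma$ is a safety formula of LTL and $\gamma'$ is any LTL formula, satisfiability of $\langle\!\langle1\rangle\!\rangle\gamma\wedge\neg\langle\!\langle1\rangle\!\rangle\gamma'$ on two-agent iterated aggregation games is decidable.

*Proof.* Take a model $(\mathcal G,s)$ and a strategy $\sigma$ for $\gamma$. Let $Y$ be the state set of the automaton for bad prefixes. For each reachable state $t$, let $R(t)\subseteq Y$ contain the automaton states reached on prefixes of computations of $\sigma$ that end in $t$.

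Choose one representative for each value of $R$, and at $t$ play the action that $\sigma$ plays at the representative of $R(t)$. By induction along a computation, the automaton state at $t$ still belongs to $R(t)$. So this strategy enforces $\gamma$ with at most $2^{|Y|}$ actions. Deleting the other actions of agent 1 cannot make $\gamma'$ enforceable.

Call two states equivalent if they agree on the atoms of $\gamma,\gamma'$ and can result from the same remaining actions of agent 1. Keep one state from each class, including $s$. Strategies transfer in one direction by restriction, and in the other by composition with the map to the kept states. So the truth of both conjuncts is preserved.

The numbers of actions and states are now computably bounded. Encoding them as in the first part of Lemma 2, with the valuations of the mentioned atoms unchanged, gives an aggregation game with a computably bounded number of atoms. ∎

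## 6 Conclusion

The reduction of [2] trades shared control for a state-dependent protocol. Under memoryless strategies, no reduction of that form can remove both. This gives one answer to the question of what shared control contributes. A repeated vote between two agents can store any finite dictionary, readable by formulas over seven atoms, and the satisfiability problem of such votes is undecidable. In a repeated game with exclusive control, the atoms outside a formula matter only through finitely many bounded counts.

Several questions remain. We have not determined the exact complexity of the decidable cases in Theorem 8. Our undecidable classes use either a general aggregation rule or restricted sets of ballots, which leaves issue-by-issue rules with unrestricted ballots, such as majority. Proposition 13 does not cover nested formulas without "until". Finally, our results concern stationary structures and memoryless strategies. It would be interesting to know whether the separation survives when every agent has a fixed amount of additional memory.

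## References

1. R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM* 49(5), 2002.
2. F. Belardinelli, U. Grandi, A. Herzig, D. Longin, E. Lorini, A. Novaro and L. Perrussel. Relaxing exclusive control in boolean games. *TARK*, 2017. arXiv:1707.08736.
3. F. Belardinelli and A. Herzig. On logics of strategic ability based on propositional control. *IJCAI*, 2016.
4. J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.
5. N. Bulling and W. Jamroga. Comparing variants of strategic ability: how uncertainty and memory influence general properties of games. *Autonomous Agents and Multi-Agent Systems* 28, 2014.
6. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, 1997.
7. B. Finkbeiner and S. Schewe. Bounded synthesis. *International Journal on Software Tools for Technology Transfer* 15, 2013.
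8. J. Gerbrandy. Logics of propositional control. *AAMAS*, 2006.
9. E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
10. J. Gutierrez, P. Harrenstein and M. Wooldridge. Iterated Boolean games. *Information and Computation* 242, 2015.
11. P. Harrenstein, W. van der Hoek, J.-J. Meyer and C. Witteveen. Boolean games. *TARK*, 2001.
12. W. van der Hoek and M. Wooldridge. On the logic of cooperation and propositional control. *Artificial Intelligence* 164, 2005.
13. O. Kupferman and M. Y. Vardi. Model checking of safety properties. *Formal Methods in System Design* 19, 2001.
14. F. Laroussinie and N. Markey. Satisfiability of ATL with strategy contexts. *GandALF*, 2013. arXiv:1307.4478.
15. M. Pauly. A modal logic for coalitional power in games. *Journal of Logic and Computation* 12, 2002.
16. T. Pshenitsyn. Exact complexity of the satisfiability problem for Strategy Logic. arXiv:2609.16173, 2026.
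17. S. Schewe. ATL\* satisfiability is 2EXPTIME-complete. *ICALP*, 2008.
18. N. Troquard and D. Walther. On satisfiability in ATL with strategy contexts. *JELIA*, 2012.
19. M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation* 115, 1994.
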